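\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bS}{\bm{\Sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vr}{vr}

\title{\LARGE\bf Data-Driven Polytopic Robust Control Invariant Sets and Linear Gains with Polylogarithmic Loss in Volume Radius under a Disturbance Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

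\begin{document}
\maketitle

\begin{abstract}
We study the computation of a polytopic \emph{robust control invariant} (RCI) set and a linear feedback gain from one noisy trajectory of an unknown linear system with $n$ states and $m$ inputs. The linear matrix inequalities of Mejari and Gupta for this problem need a template polytope and all its vertices, and they are only sufficient. We replace them by one template-free determinant maximization over a matrix of order $n+m$, and we prove a converse for it.

Let the constraints be bounded and symmetric. Let $\varrho$ be the prediction uncertainty left by the data and $\chi$ the size of the state constraint set, both relative to the disturbance set. Suppose that some controller, which may be nonlinear and may know the true model, withstands disturbances enlarged by $(1+\varrho)\sqrt n$ times an explicit polylogarithmic factor. Then our polytope is robustly invariant for every model consistent with the data, and it has $O(\chi\log\chi)$ facets per constraint. The $n$-th root of its volume matches that of the maximal RCI set of the true system, up to a factor polylogarithmic in $\chi$ and in the number of constraints. Examples show that no method returning a linear gain can lower the order $(1+\varrho)\sqrt n$ or make the volume factor constant.
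\end{abstract}

\section{Introduction}

A constrained system can be operated safely for all time if its state starts in a \emph{robust control invariant} (RCI) set, that is, a set in which admissible inputs can hold it against every disturbance~\cite{BM}. One would like this set to be large, and both the set and its controller to be simple. Polytopes with linear gains are the usual choice. For a known model, one can compute the largest invariant set of a given gain~\cite{KG}, or the largest control invariant set in a prescribed class of polytopes~\cite{HMV}.

When only noisy data are available, invariance must hold for all models that explain them. Bisoffi, De Persis and Tesi~\cite{BDT} characterize the gains that achieve this for a given polytope. Ellipsoids and gains are designed jointly in~\cite{ZZC}, and with global certificates in~\cite{DDP} when the disturbance is measured during the experiment. Ellipsoids can be much too small, however. Call the $n$-th root of the volume the \emph{volume radius}. Every ellipsoid inside an $n$-dimensional box loses a factor of order $\sqrt n$ in this measure.

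Mejari and Gupta~\cite{MG} design a polytope and a gain jointly. They fix a template polytope and give linear matrix inequalities (LMIs) under which a linear image of it is invariant~\cite[Theorems 3 and 4]{MG}. There is one LMI for each vertex and each pair of opposite facets. By~\cite{FLM}, their number grows at least like $e^{c\sqrt n}$ whichever symmetric template is chosen. The approach was extended to parameter-varying systems in~\cite{MGP}. Templates are also used in~\cite{MBZ} and, with vertex controllers, in~\cite{MMB}. Wang and Angeli~\cite{WA} first find a quadratically stabilizing gain and then approximate its minimal invariant set. To our knowledge, none of these methods is guaranteed to succeed whenever the plant can be kept safe with a stated margin, and none bounds the volume lost against the maximal RCI set.

In this paper we give a design with both guarantees. It uses no template and no vertices. The gain comes from one semidefinite program (SDP), and the polytope is then written down explicitly. Let $n_c$ and $n_w$ be the numbers of rows describing the constraints and the disturbance set, and let $\varrho,\chi$ be as in the abstract. For bounded symmetric constraints we prove the following.
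\begin{enumerate}
\item A scalar test certifies invariance for all consistent models (Theorem~\ref{thm:inv}).
\item The volume radius is within a factor $O(\log^2\!\chi\,\sqrt{\log(n_c\chi)})$ of that of every solution of the problem in~\cite{MG}, over all templates and gains (Theorem~\ref{thm:vol} and Corollary~\ref{cor}).
\item The test is passed if the true plant can be kept safe, by any state feedback, under disturbances enlarged by a factor of order $(1+\varrho)\sqrt{n\log(en_w)}\,\log^{3/2}\!\chi$. The volume bound then holds against the maximal RCI set of the true plant (Theorem~\ref{thm:conv} and Corollary~\ref{cor}).
\end{enumerate}
The LMIs of~\cite{MG} have no such converse, since they can fail for every template at an arbitrarily large margin. Our test need not be less conservative than theirs on every instance, and the user does not prescribe the facets.

Several ingredients are classical. Second-moment LMIs and their duality with linear-quadratic control are described in~\cite{BEFB,BV}. Our use of the determinant follows the Kiefer--Wolfowitz theorem~\cite{KW}, the polytope follows~\cite{KG}, and the Gaussian estimate of its volume is in the spirit of~\cite{Gl}. Nonlinear feedback is known to outperform linear feedback against bounded disturbances~\cite{St}, and square-root bounds for affine policies are known in two-stage optimization~\cite{BG}. What we add is the choice of objective together with the proof that its maximizer, a single static gain, competes with every state feedback over an infinite horizon.

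Paper organization: Section~\ref{sec:not} collects two auxiliary lemmas and Section~\ref{sec:prob} states the problem. Section~\ref{sec:lmi} gives the invariance condition. Section~\ref{sec:sdp} contains the algorithm and the main theorems. The examples in Section~\ref{sec:ex} compare the method with~\cite{MG} and give lower bounds.

\section{Notations and Preliminaries}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. A compact set $\cS\subset\R^n$ has support function $h_\cS(c)=\max_{x\in\cS}c^\top x$ and volume radius $\vr(\cS)=\vol(\cS)^{1/n}$. Symmetric sets are symmetric about the origin. Decision variables are in boldface.

A standard normal variable $\xi$ satisfies $\Pr(|\xi|>t)\le e^{-t^2/2}$. For centered Gaussian vectors $g,g'$ and a support function $\psi$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\operatorname{cov}g'\preceq\operatorname{cov}g\ \Rightarrow\ \Ex\psi(g')\le\Ex\psi(g).
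\end{equation}

The first lemma dominates an orbit of $\Phi^\top$ by orbits of $\Phi$. Its proof uses the dyadic splitting of Rademacher and Menshov, familiar from triangular truncation~\cite{KP}.

\begin{lemma}[Time reversal]\label{lem:rev}
Let $\|\Phi\|\le1$, $N=2^p$, $c\in\R^n$ and $c_j=(\Phi^j)^\top c$. There is $R\succeq0$ with $\tr R\le(p+1)^2|c|^2$ and
\[
\sum_{j=0}^{N-1}c_jc_j^\top\preceq\sum_{k=0}^{N-1}\Phi^kR(\Phi^k)^\top .
\]
\end{lemma}
\begin{proof}
Redefine $c_N=0$. For each dyadic interval of integers $I=[s,t)\subseteq[0,N)$, put $b_I=c_s-\Phi^{t-s}c_t$. We have $c_s^\top\Phi^{t-s}c_t=|c_t|^2$, also when $t=N$. Hence $|b_I|^2\le|c_s|^2-|c_t|^2$. The intervals of each of the $p+1$ lengths partition $[0,N)$, so $\sum_I|b_I|^2\le(p+1)|c|^2$.

Split $[j,N)$ into at most $p+1$ dyadic intervals $I=[s,t)$. Telescoping over them gives $c_j=\sum\Phi^{s-j}b_I$, and therefore
\[
c_jc_j^\top\preceq(p+1)\sum\Phi^{s-j}b_Ib_I^\top(\Phi^{s-j})^\top .
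\]
A pair $(I,s-j)$ occurs for at most one $j$. Summing over $j$ proves the claim with $R=(p+1)\sum_Ib_Ib_I^\top$.
\end{proof}

The second lemma is a standard cotype estimate. Let $\cW=\{w:\|Dw\|_\infty\le1\}$, where $D\in\R^{n_w\times n}$ has full column rank. Put $\nu=1$ if $n_w=n$, and $\nu=\ln(en_w)$ otherwise.

\begin{lemma}[Gaussian sums]\label{lem:cot}
Let $g=\sum_j\xi_jc_j$ be a finite sum with independent standard normal $\xi_j$. Then
\[
\textstyle\sum_jh_\cW(c_j)^2\le(2+\pi)\,\nu\,\big(\Ex h_\cW(g)\big)^2 .
\]
\end{lemma}
\begin{proof}
Call the left side $\sigma^2$ and write $h=h_\cW(g)$. If $D$ is square, then $h_\cW(c)=\|D^{-\top}c\|_1$, and Minkowski's inequality gives $\Ex h\ge\sqrt{2/\pi}\,\sigma$.

In general, choose $w_j\in\cW$ attaining $h_\cW(c_j)$ and put $v=\sum_j\xi_jh_\cW(c_j)w_j$. Each entry of $Dv$ has variance at most $\sigma^2$, so
\[
\Ex\|Dv\|_\infty^2\le\sigma^2\!\int_0^\infty\!\!\min\{1,n_we^{-t/2}\}\,dt=2\sigma^2\ln(en_w).
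\]
From $\sigma^2=\Ex\,g^\top v\le\Ex[h\|Dv\|_\infty]$ we obtain $\sigma^2\le2\ln(en_w)\Ex h^2$. Let $L$ be the Lipschitz constant of the seminorm $\xi\mapsto h$. This seminorm dominates the absolute value of a linear form of norm $L$, so $\Ex h\ge\sqrt{2/\pi}\,L$. The Gaussian Poincar\'e inequality $\operatorname{var}h\le L^2$ now gives $\Ex h^2\le(1+\pi/2)(\Ex h)^2$.
\end{proof}

\section{Problem Setting}\label{sec:prob}

\subsection{System and constraints}

The plant is
\begin{equation}
x^+=Ax+Bu+w,\qquad w\in\cW,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and unknown $M_\star=[A\ B]$. The constraints are $\cX=\{x:Hx\le\mathbf1\}$ and $\cU=\{u:Gu\le\mathbf1\}$. Throughout, $H$, $G$ and $D$ have full column rank.

Write $z=(x,u)$ and $E=[I_n\ 0]$. A symmetric set with a linear gain can use only the symmetric part of the constraints,
\begin{equation}
\cZ=\{z:|f_l^\top z|\le1,\ l=1,\dots,n_c\},
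\end{equation}
where the $f_l^\top$ are the rows of $\operatorname{diag}(H,G)$. This set is compact, and it equals $\cX\times\cU$ if the constraints are symmetric. We fix $\chi\ge2$ with $E\cZ\subseteq\chi\cW$.

\subsection{Feasible models and quality of the data}

One trajectory of the plant is recorded. As in~\cite{MG}, the feasible models form the set
\[
\cM=\{M:x(k+1)-Mz(k)\in\cW,\ k=1,\dots,T\}.
\]
We assume that $z(1),\dots,z(T)$ span $\R^{n+m}$. Then $\cM$ is a polytope containing $M_\star$. The uncertainty left by the data is measured by
\begin{equation}
\varrho=\max\{\|D(M-M')z\|_\infty:M,M'\in\cM,\ z\in\cZ\}.
\end{equation}
Further samples never increase $\varrho$, and $\varrho\le2$ if $\cZ$ lies in the convex hull of the points $\pm z(k)$.

\subsection{RCI sets and controllers}

\begin{problem}\label{prob}
Find a gain $K$ and a polytope $\cC=\{x:\|PW^{-1}x\|_\infty\le1\}$ such that $\cC\subseteq\cX$, $K\cC\subseteq\cU$ and
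\[
M(x,Kx)+\cW\subseteq\cC\quad\text{for all }x\in\cC,\ M\in\cM .
\]
\end{problem}

The volume of $\cC$ should be as large as possible. In~\cite{MG} the template $P\in\R^{n_p\times n}$ is supplied by the user. Here it is an output.

We compare our solution with a wider class of sets. Let $0<\lambda\le1$ and $\kappa\ge0$. A nonempty compact set $\cS$ is \emph{$(\lambda,\kappa)$-contractive for $M$} if every $x\in\cS$ has an input $u$ with
\[
(x,u)\in\cZ,\qquad M(x,u)+\kappa\cW\subseteq\lambda\cS .
\]
The dependence of $u$ on $x$ is arbitrary. The $(1,1)$-contractive sets are the RCI sets of $M$ under the constraints $\cZ$. A solution of Problem~\ref{prob} is such a set for every $M\in\cM$.

\begin{lemma}[State-input form]\label{lem:lift}
If $\cS$ is $(\lambda,\kappa)$-contractive for $M$, there is a symmetric, convex, compact $\cY\subseteq\cZ$ with $\cS\subseteq E\cY$ and
\begin{equation}\label{eq:lift}
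h_{M\cY}+\kappa h_\cW\le\lambda h_{E\cY}.
\end{equation}
Conversely, if such a nonempty $\cY$ satisfies \eqref{eq:lift} with $\kappa\ge0$, then $E\cY$ is $(\lambda,\kappa)$-contractive for $M$. Moreover:
\begin{enumerate}
\item[(i)] If $M,M'\in\cM$, then \eqref{eq:lift} remains true with $(M',\kappa-\varrho)$ in place of $(M,\kappa)$, even if $\kappa<\varrho$.
\item[(ii)] If $\lambda=1$, then \eqref{eq:lift} remains true with $(1-1/\chi,\kappa-1)$ in place of $(\lambda,\kappa)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take for $\cY$ the closed convex hull of the pairs $\pm(x,u)$ in the definition. For convex compact sets, \eqref{eq:lift} is equivalent to $M\cY+\kappa\cW\subseteq\lambda E\cY$, which gives the converse. Item (i) follows from $(M-M')\cZ\subseteq\varrho\cW$, and (ii) from $h_{E\cY}\le\chi h_\cW$.
\end{proof}

\section{A Tractable Formulation of the Constraints and the Invariance Condition}\label{sec:lmi}

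\subsection{LMI conditions for the gain}

Fix $\lambda\in(0,1)$ and any $M_0\in\cM$. One linear program provides such a point, and our guarantees hold for every choice. In a symmetric variable $\bS$ of order $n+m$, consider
\begin{subequations}\label{eq:lmi}
\begin{align}
&\bS\succeq0,\qquad f_l^\top\bS f_l\le1,\quad l=1,\dots,n_c,\label{eq:lmia}\\
&\Omega(\bS)\triangleq E\bS E^\top-\lambda^{-1}M_0\bS M_0^\top\succ0 .\label{eq:lmib}
\end{align}
\end{subequations}

\begin{lemma}[Feasibility]\label{lem:feas}
If $M_0$ has a $(\lambda,0)$-contractive set with nonempty interior, then \eqref{eq:lmi} is feasible.
\end{lemma}
\begin{proof}
Take $\cY$ from Lemma~\ref{lem:lift}. From each $x_0\in E\cY$ there is a sequence $z_k\in\lambda^k\cY$ with $Ez_0=x_0$ and $Ez_{k+1}=M_0z_k$. The series $\sum_k\lambda^{-k}z_kz_k^\top$ converges, and $\Omega$ maps it to $x_0x_0^\top$. Add these series for $n$ linearly independent points $x_0$, and scale the sum to satisfy \eqref{eq:lmia}.
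\end{proof}

For a solution $\Sigma$ of \eqref{eq:lmi}, put $\Sigma_x=E\Sigma E^\top\succ0$ and
\begin{equation}\label{eq:gain}
J=\begin{bmatrix}I\\K\end{bmatrix}=\Sigma E^\top\Sigma_x^{-1},\qquad\Phi=\lambda^{-1/2}M_0J .
\end{equation}
A Schur complement gives $\Sigma\succeq J\Sigma_xJ^\top$. Hence
\begin{equation}\label{eq:lyap}
\Sigma_x\succeq\Omega(\Sigma)+\Phi\Sigma_x\Phi^\top,\qquad f_l^\top J\Sigma_xJ^\top f_l\le1 .
\end{equation}
In particular, $\Phi^k\to0$.

\subsection{Data-based condition for invariance}

Let $a_{lj}^\top=f_l^\top J(M_0J)^j$ for $j\ge0$. Let $q\ge1$ be the first index with $\chi\max_lh_\cW(a_{lq})\le1/2$. Define
\begin{equation}\label{eq:gamma}
\gamma=\Big(2\max_l\sum_{j<q}h_\cW(a_{lj})\Big)^{-1}
\end{equation}
and $b_{lj}=1-\gamma\sum_{i<j}h_\cW(a_{li})$. Then $b_{lj}\ge1/2$ for $j\le q$. Our polytope is
\begin{equation}\label{eq:set}
\cC=\{x:|a_{lj}^\top x|\le b_{lj},\ l\le n_c,\ 0\le j<q\}.
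\end{equation}
It has the form required in Problem~\ref{prob}, with $W=I$ and $n_p=n_cq$.

\begin{theorem}[Invariance]\label{thm:inv}
If $\Sigma$ satisfies \eqref{eq:lmi} and $\gamma\ge1+\varrho$, then $(\cC,K)$ solves Problem~\ref{prob}.
\end{theorem}
\begin{proof}
Let $x\in\cC$. The rows with $j=0$ say that $Jx\in\cZ$. Thus the constraints hold and $x\in\chi\cW$. By the choice of $q$, we also have $|a_{lq}^\top x|\le1/2\le b_{lq}$.

For $M\in\cM$ and $w\in\cW$, the successor is $x^+=M_0Jx+w'$, where $w'=(M-M_0)Jx+w\in\gamma\cW$. For $j<q$ it follows that
\[
|a_{lj}^\top x^+|\le b_{l,j+1}+\gamma h_\cW(a_{lj})=b_{lj}.
\]
\end{proof}

\begin{remark}
The construction does not use $\varrho$, and any upper bound on $\varrho$ can be used to verify the test. One such bound is $\max_r\sum_i\Delta_{ri}\max_{z\in\cZ}z_i$, where $\Delta_{ri}$ is the length of the range of $(DM)_{ri}$ over $\cM$. It costs $(2n_w+1)(n+m)$ linear programs.
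\end{remark}

\section{Computation of the RCI Set with Volume and Feasibility Guarantees}\label{sec:sdp}

\subsection{One-step algorithm}

The customary objective is $\log\det\Sigma_x$, the size of an invariant ellipsoid. We instead maximize the determinant of the slack in the Lyapunov inequality.

\textbf{Algorithm 1:} Solve
\begin{equation}\label{eq:sdp}
\max_{\bS}\ \log\det\Omega(\bS)\quad\text{subject to \eqref{eq:lmi}},
\end{equation}
and return $K$, $\gamma$ and $\cC$ from \eqref{eq:gain}, \eqref{eq:gamma} and \eqref{eq:set}.

The size of \eqref{eq:sdp} does not depend on $T$. Each value of $h_\cW$ is one linear program. Since \eqref{eq:lmia} defines a compact set, a maximizer exists whenever \eqref{eq:lmi} is feasible. Below, $\Sigma$ is an exact maximizer.

The guarantees involve the constants
\begin{equation}\label{eq:const}
\ell=2+\Big\lceil\log_2\frac1{1-\lambda}\Big\rceil,\qquad\vartheta=10\,\ell^2\sqrt{\ln\frac{4n_c}{1-\lambda}} .
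\end{equation}
In the proofs we put $N=2^{\ell-2}$ and $\omega_k=\min\{k+1,N\}$, so that
\begin{equation}\label{eq:harm}
\sum_{k\ge0}\frac{\lambda^k}{\omega_k}\le\sum_{k<N}\frac1{k+1}+\frac1{N(1-\lambda)}\le\ell .
\end{equation}

A linear change of state coordinates shifts the objective by a constant. It does not affect $q$, $\gamma$, $\varrho$, $\chi$ or ratios of volumes. We therefore assume in the proofs that $\Omega(\Sigma)=I/n$. Iterating \eqref{eq:lyap} then gives
\begin{equation}\label{eq:gram}
\sum_{k\ge0}\Phi^k(\Phi^k)^\top\preceq n\Sigma_x .
\end{equation}

Optimality yields an inequality that holds for all admissible state-input pairs, whichever controller produces them.

\begin{lemma}[Optimality]\label{lem:opt}
In these coordinates $\|\Phi\|\le1$. With $d(c)=(|c|^2-|\Phi c|^2)^{1/2}$, every nonempty compact $\cY\subseteq\cZ$ and every $c\in\R^n$ satisfy
\begin{equation}\label{eq:key}
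h_{E\cY}(c)\le d(c)+\lambda^{-1/2}h_{M_0\cY}(\Phi c).
\end{equation}
\end{lemma}
\begin{proof}
The gradient of $\frac1n\log\det\Omega$ at $\Sigma$ is $E^\top E-\lambda^{-1}M_0^\top M_0$. The constraints \eqref{eq:lmia} are strictly feasible and \eqref{eq:lmib} is open. Hence there are $\mu_l\ge0$ and $\Psi\succeq0$ such that, with $Q=\sum_l\mu_lf_lf_l^\top$,
\[
E^\top E-\lambda^{-1}M_0^\top M_0=Q-\Psi,\qquad\Psi\Sigma=0,
\]
and $\mu_lf_l^\top\Sigma f_l=\mu_l$. Taking the trace against $\Sigma$ gives $\sum_l\mu_l=\tr\Omega(\Sigma)=1$. Thus $z^\top Qz\le1$ on $\cZ$.

By \eqref{eq:gain}, $\Psi J=0$. Therefore
\[
QJ=E^\top-\lambda^{-1/2}M_0^\top\Phi,\qquad J^\top QJ=I-\Phi^\top\Phi .
\]
The second identity gives $\|\Phi\|\le1$. For $z\in\cZ$, the Cauchy--Schwarz inequality gives
\[
c^\top Ez-\lambda^{-1/2}(\Phi c)^\top M_0z=z^\top QJc\le d(c).
\]
Maximizing over $z\in\cY$ proves \eqref{eq:key}.
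\end{proof}

\subsection{Volume of the computed set}

\begin{theorem}[Volume]\label{thm:vol}
Suppose that \eqref{eq:lmi} is feasible, and let $\cC$ be returned by Algorithm~1. Every set $\cS$ that is $(\lambda,0)$-contractive for $M_0$ satisfies $\vr(\cS)\le0.94\,\vartheta\,\vr(\cC)$.
\end{theorem}
\begin{proof}
We first enclose $\cS$ in an ellipsoid. Take $\cY$ from Lemma~\ref{lem:lift}. By \eqref{eq:lift} and \eqref{eq:key},
\[
h_{E\cY}(c)\le d(c)+\sqrt\lambda\,h_{E\cY}(\Phi c).
\]
Iterating and using \eqref{eq:harm}, we obtain
\begin{align*}
h_{E\cY}(c)^2&\le\Big(\sum_{k\ge0}\lambda^{k/2}d(\Phi^kc)\Big)^2\le\ell\sum_{k\ge0}\omega_kd(\Phi^kc)^2\\
&=\ell\sum_{j<N}\sum_{k\ge j}d(\Phi^kc)^2=\ell\,c^\top\Gamma c,
\end{align*}
where $\Gamma=\sum_{j<N}(\Phi^j)^\top\Phi^j$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so
\begin{equation}\label{eq:v1}
\vr(\cS)\le\sqrt{2\pi e\ell/n}\,(\det\Gamma)^{1/(2n)}.
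\end{equation}

Next we compare $\Gamma$ with $\Sigma_x$. Put $Y=(n\Sigma_x)^{-1}$. Since $\|\Phi\|\le1$, the terms in \eqref{eq:gram} are nonincreasing in the semidefinite order. Hence $(k+1)\Phi^k(\Phi^k)^\top\preceq Y^{-1}$, which is equivalent to $(\Phi^k)^\top Y\Phi^k\preceq I/(k+1)$. For a unit vector $c$, Lemma~\ref{lem:rev} now gives
\[
\sum_{j<N}c_j^\top Yc_j\le\sum_{k<N}\tr\big(R(\Phi^k)^\top Y\Phi^k\big)\le\ell^3 .
\]
Summing over an orthonormal basis yields $\tr(Y\Gamma)\le n\ell^3$. By the inequality of arithmetic and geometric means, $\det\Gamma\le\ell^{3n}\det(n\Sigma_x)$. Thus \eqref{eq:v1} becomes
\begin{equation}\label{eq:v2}
\vr(\cS)\le\sqrt{2\pi e}\;\ell^2(\det\Sigma_x)^{1/(2n)}.
\end{equation}

Finally we bound the volume of $\cC$ from below. Let $\beta=\ln(4n_c/(1-\lambda))>1$, and let $x$ be centered Gaussian with covariance $\Sigma_x/(8\beta)$. By \eqref{eq:lyap}, $a_{lj}^\top\Sigma_xa_{lj}\le\lambda^j$. Since $b_{lj}\ge1/2$ and $\beta\lambda^{-j}\ge\beta+j(1-\lambda)$,
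\[
\Pr(x\notin\cC)\le n_c\sum_{j\ge0}e^{-\beta\lambda^{-j}}\le\frac{2n_ce^{-\beta}}{1-\lambda}=\frac12 .
\]
Dividing $\Pr(x\in\cC)$ by the maximum of the density gives
\[
\vr(\cC)\ge\tfrac12\sqrt{\pi/(4\beta)}\,(\det\Sigma_x)^{1/(2n)}.
\]
Together with \eqref{eq:v2}, this gives $\vr(\cS)\le2\sqrt{8e\beta}\,\ell^2\vr(\cC)$, and $2\sqrt{8e}<9.4$.
\end{proof}

\subsection{Converse of the invariance condition}

\begin{theorem}[Guaranteed success]\label{thm:conv}
Suppose that some $M\in\cM$, for instance the true model, has a $(\lambda,\kappa)$-contractive set with
\begin{equation}\label{eq:margin}
\kappa\ge5\,(1+\varrho)\sqrt{n\nu\ell^3}.
\end{equation}
Then \eqref{eq:lmi} is feasible, and the output of Algorithm~1 has the following properties.
\begin{enumerate}
\item[(i)] $\gamma\ge1+\varrho$, so $(\cC,K)$ solves Problem~\ref{prob}.
\item[(ii)] $n_p\le n_c\lceil2\ln\chi/(1-\lambda)\rceil$.
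\item[(iii)] $\vr(\cS)\le\vartheta\,\vr(\cC)$ for every set $\cS$ that is $(\lambda,0)$-contractive for some model in $\cM$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\kappa'=\kappa-\varrho$. Since $\ell\ge3$, we have $\sqrt{n\nu\ell^3}>5$, and so
\begin{equation}\label{eq:kp}
\kappa'\ge4.8\,(1+\varrho)\sqrt{n\nu\ell^3}.
\end{equation}
Lemma~\ref{lem:lift}(i) provides $\cY$ with
\begin{equation}\label{eq:comp}
h_{M_0\cY}+\kappa'h_\cW\le\lambda h_{E\cY}.
\end{equation}
The set $E\cY$ contains $\kappa'\cW$, so Lemma~\ref{lem:feas} gives feasibility.

We first test \eqref{eq:key} with a Gaussian vector. Given $R\succeq0$, let $g$ be centered Gaussian with covariance $O=\sum_{k\ge0}\Phi^kR(\Phi^k)^\top$. Since $O-\Phi O\Phi^\top=R$, we have $\Ex d(g)^2=\tr R$, and \eqref{eq:jensen} applies with $g'=\Phi g$. By \eqref{eq:key}, \eqref{eq:jensen} and \eqref{eq:comp},
\begin{align*}
\Ex h_{E\cY}(g)&\le\sqrt{\tr R}+\lambda^{-1/2}\,\Ex h_{M_0\cY}(g)\\
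&\le\sqrt{\tr R}+\Ex h_{E\cY}(g)-\kappa'\,\Ex h_\cW(g).
\end{align*}
The unknown set cancels, leaving
\begin{equation}\label{eq:test}
\kappa'\,\Ex h_\cW(g)\le\sqrt{\tr R}.
\end{equation}
For any $c\in\R^n$, take $R$ from Lemma~\ref{lem:rev}. Then Lemma~\ref{lem:cot}, \eqref{eq:jensen} and \eqref{eq:test} give
\begin{equation}\label{eq:window}
\sum_{j<N}h_\cW\big((\Phi^j)^\top c\big)^2\le\frac{(2+\pi)\nu\ell^2}{\kappa'^2}\,|c|^2 .
\end{equation}

Now fix $l$ and put $c_j=(\Phi^j)^\top J^\top f_l$, so that $a_{lj}=\lambda^{j/2}c_j$. By \eqref{eq:lyap} and \eqref{eq:gram}, $\sum_{s\ge0}|c_s|^2\le n$. Apply \eqref{eq:window} to every $c_s$ and add. The index $j$ is counted $\omega_j$ times, so \eqref{eq:kp} gives
\begin{equation}\label{eq:weighted}
\sum_{j\ge0}\omega_jh_\cW(c_j)^2\le\frac{(2+\pi)n\nu\ell^2}{\kappa'^2}\le\frac1{4\ell(1+\varrho)^2}.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:harm},
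\[
\sum_{j\ge0}h_\cW(a_{lj})\le\frac1{2(1+\varrho)},
\]
which proves (i).

Inequality \eqref{eq:weighted} also gives $h_\cW(a_{lj})\le\lambda^{j/2}/2$. This is at most $1/(2\chi)$ once $j\ge2\ln\chi/(1-\lambda)$, which proves (ii).

For (iii), Lemma~\ref{lem:lift}(i) provides $\cY'$ with $\cS\subseteq E\cY'$ and $h_{M_0\cY'}-\varrho h_\cW\le\lambda h_{E\cY'}$. Put $t=\varrho/\kappa\le1/25$ and $\cY''=(1-t)\cY'+t\cY\subseteq\cZ$. Since $t\kappa'=(1-t)\varrho$, averaging with \eqref{eq:comp} gives $h_{M_0\cY''}\le\lambda h_{E\cY''}$. Theorem~\ref{thm:vol} applies to $E\cY''\supseteq(1-t)\cS$, and $0.94/(1-t)<1$.
\end{proof}

The parameter $\lambda$ trades the number of facets against the size of the comparison class. One value covers all RCI sets.

\begin{corollary}[Comparison with all RCI sets]\label{cor}
Run Algorithm~1 with $\lambda=1-1/\chi$, so that $\ell=2+\lceil\log_2\chi\rceil$ and $\vartheta=10\,\ell^2\sqrt{\ln(4n_c\chi)}$.
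\begin{enumerate}
\item[(i)] If a polytope $\cS$ solves Problem~\ref{prob}, with any template and gain, then \eqref{eq:lmi} is feasible and $\vr(\cS)\le\vartheta\,\vr(\cC)$. Hence, whenever $\gamma\ge1+\varrho$, the output is a solution whose volume radius is within a factor $\vartheta$ of the global optimum.
\item[(ii)] Suppose that the true plant has an RCI set under the constraints $\cZ$ for the disturbance set $6(1+\varrho)\sqrt{n\nu\ell^3}\,\cW$. Then $(\cC,K)$ solves Problem~\ref{prob} and $n_p\le n_c\lceil2\chi\ln\chi\rceil$. Moreover, $\vr(\cS)\le\vartheta\,\vr(\cC)$ for the maximal RCI set $\cS$ of the true plant under $\cZ$ and $\cW$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:lift}(ii), a $(1,\kappa)$-contractive set with $\kappa\ge1$ lies in a $(\lambda,\kappa-1)$-contractive set for the same model. Now (i) follows from Lemma~\ref{lem:feas} and Theorems~\ref{thm:inv} and~\ref{thm:vol}, and (ii) follows from Theorem~\ref{thm:conv}.
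\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Comparison with the template-based LMIs}

Consider $x^+=2x+u+w$ with $|w|\le1$, $|x|\le r$ and $|u|\le2r$, where $r\ge4$. Put $s=1/(4r)$ and record four steps from $x(1)=1$, with
\[
u=(0,0,s,s),\qquad w=(1,-1,1-s^2,s^2-1).
\]
For a model $(a,b)$, the first two samples force $a=2$ and the last two give $|b-1|\le s$. Thus $\varrho=1$. The set $[-r,r]$ is $(1/2,r/2)$-contractive for the true model, so the margin grows without bound with $r$.

Take $M_0=(2,1)$ and $\lambda=1/2$. Then $\Omega(\Sigma)\le\Sigma_x\le r^2$, with equality throughout exactly for $\Sigma=r^2(1,-2)^\top(1,-2)$. Algorithm~1 returns $K=-2$, $\gamma=r/2\ge1+\varrho$ and $\cC=[-r,r]$, which is the whole state constraint set.

The LMIs of~\cite[Theorems 3 and 4]{MG} are infeasible on these data for every template. They imply the S-procedure inequality from which they are derived. For a vertex and a facet through it, and with $w=0$, that inequality gives
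\[
\phi\big(1-(a+bK)^2\big)\ge\textstyle\sum_k\Lambda_k\big(1-e_k(a,b)^2\big)
\]
for all $(a,b)\in\R^2$. Here $\phi>0$, $\Lambda_k\ge0$ and $e_k(a,b)=x(k+1)-ax(k)-bu(k)$. Average over $(a,b)=(2,0)$ and $(2,2)$. The left side is at most $-\phi$. The right side is $\sum_k\Lambda_k(1-w(k)^2-u(k)^2)\ge0$, a contradiction.

\subsection{Limits of linear gains and polytopes}

For box disturbances and fixed $\lambda$, the margin \eqref{eq:margin} is of order $(1+\varrho)\sqrt n$ and $\vartheta$ is of order $\sqrt{\ln n_c}$. Over all input dimensions and data lengths, the first order is optimal. The second is optimal up to a factor $\ln\ln n_c$.

\begin{proposition}[Lower bounds]
There are instances with box constraints and box disturbances that have the following properties.
\begin{enumerate}
\item[(i)] For any $n$ and $\tau>0$: $2\tau\le\varrho\le10\tau$, the true model has a $(1/2,(1+\varrho)\sqrt n/160)$-contractive set, and Problem~\ref{prob} has no solution.
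\item[(ii)] For any $n$, with $n_c=2n+2^{n+1}$: the true model has a $(1/2,\kappa)$-contractive set $\cS$ satisfying \eqref{eq:margin}, and every solution of Problem~\ref{prob} has $\vr(\cC)\le C\ln(2n)\,n^{-1/2}\vr(\cS)$, where $C$ is an absolute constant.
\item[(iii)] For $n=2$ and any $\lambda\in[15/16,1)$: the hypothesis of Theorem~\ref{thm:conv} holds, and every solution has $n_p\ge\frac12(1-\lambda)^{-1/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i) and (ii), let $s_1,\dots,s_m$ be the $m=2^n$ sign vectors in $\R^n$, and take
\[
A=2I,\qquad B=\tfrac1m[s_1\ \cdots\ s_m],\qquad\cU=[-1,1]^m .
\]
By Khintchine's inequality, $h_{B\cU}(c)=\frac1m\sum_j|s_j^\top c|\ge|c|/2$. Hence every $x$ with $|x|\le1/4$ equals $Bv/2$ for some $v\in\cU$, and the input $-v$ sends it to the origin.

Suppose that $(\cC,K)$ is a solution, and let $K_j$ be the rows of $K$. The eigenvalues of $2I+BK$ lie in the closed unit disc, so those of $-BK$ have real part at least $1$. Therefore
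\begin{equation}\label{eq:lb}
|\det BK|\ge1,\qquad n\le\tr(-BK)\le\max_j\|K_j\|_1 .
\end{equation}

(i) Let $\cX$ and $\cW$ be cubes of half-widths $1/(4\sqrt n)$ and $\epsilon=2/((1+\tau)n)$. Then $\cX$ is $(1/2,(1+\tau)\sqrt n/16)$-contractive. Record a noise-free trajectory from the origin by applying $v/(2\tau)$ and then $-v/\tau$, for each $v\in\{\pm1\}^m$. Every $z=(Bv/2,u)\in\cZ$ can be written as
\[
z=\tau\Big(\frac{Bv}{2\tau},-\frac v\tau\Big)+4\tau\Big(0,\frac{(u+v)/2}{2\tau}\Big),
\]
and both vectors lie in the convex hull of the samples. Thus $(M-M_\star)z\in5\tau\cW$ for all $M\in\cM$, which gives $\varrho\le10\tau$. Conversely, $\cM$ contains $[A\ \ B+\tau we_j^\top]$ for every $w\in\cW$ and every coordinate vector $e_j$, so $\varrho\ge2\tau$.

For a solution, let $\eta=\max_{x\in\cC}\|Kx\|_\infty\in(0,1]$. Under the models just listed, the successors of a maximizing state fill a translate of $(1+\tau\eta)\cW$. Since $\cC$ is symmetric and convex, it contains $(1+\tau\eta)\cW$. By \eqref{eq:lb},
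\[
\eta\ge(1+\tau\eta)\epsilon n\ge(1+\tau)\eta\epsilon n=2\eta,
\]
which is impossible.

(ii) Let $\cX=[-1,1]^n$ and let $\cS$ be the ball of radius $1/4$. Use any noise-free data that span $\R^{n+m}$. For such data, $\varrho$ does not change when $\cW$ is scaled. Hence \eqref{eq:margin} holds for a small enough box $\cW$.

Let $\|\cdot\|_\cC$ be the norm with unit ball $\cC$, and let $g$ be standard Gaussian. The estimate of Figiel, Tomczak-Jaegermann and Pisier~\cite[Chs.~2--3]{Pi} provides an invertible $V$ with
\[
\Ex\|Vg\|_\cC\cdot\Ex h_\cC(V^{-\top}g)\le C'n\ln(2n),
\]
where $C'$ is absolute. Multiplying $V$ on the right by an orthogonal matrix changes neither expectation, so we may assume $BKV\succ0$. The input constraints give $|K_jx|\le\|x\|_\cC$. By \eqref{eq:lb} and the comparison of random signs with Gaussians,
\begin{align*}
n|\det V|^{1/n}&\le\tr(BKV)\le\tfrac1m\textstyle\sum_j\|Vs_j\|_\cC\\
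&\le\sqrt{\pi/2}\;\Ex\|Vg\|_\cC .
\end{align*}
Urysohn's inequality~\cite[Ch.~1]{Pi}, applied to $V^{-1}\cC$, states that
\[
\frac{\vr(\cC)}{4\vr(\cS)}\le|\det V|^{1/n}\,\frac{\Ex h_\cC(V^{-\top}g)}{\Ex|g|}.
\]
The three displays and $\Ex|g|\ge\sqrt{2n/\pi}$ prove (ii).

(iii) Put $\delta=8(1-\lambda)\le1/2$. Take $\cX=[-1,1]^2$ and $B=0$, and let $A$ be multiplication by $\zeta=1-\delta+i\sqrt\delta$ in the complex plane. Since $|\zeta|\le1-\delta/4<\lambda$, the unit disc satisfies the hypothesis for noise-free data and small $\cW$.

An invariant polygon with $k\le2n_p$ vertices makes $\zeta$ an eigenvalue of a stochastic matrix of order $k$. Such eigenvalues satisfy $\operatorname{Re}\zeta+|\operatorname{Im}\zeta|\tan(\pi/k)\le1$~\cite{DD}. Hence $k\ge\pi/\sqrt\delta$, which proves (iii).
\end{proof}

\section{CONCLUSIONS}

One determinant maximization yields a linear gain and an explicit polytope without a template or vertex enumeration. Under the disturbance margin of Corollary~\ref{cor}, the polytope is invariant for every model consistent with the data. Its volume radius is then within a polylogarithmic factor of the best attainable under the symmetric constraints with an exact model and arbitrary state feedback. For box disturbances and a fixed contraction factor, the order of the margin is optimal for linear gains. We do not claim that the powers of $\ell$ are optimal. It also remains open whether a smaller margin suffices when the competing controller is itself linear.

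\begin{thebibliography}{99}\footnotesize
\bibitem{BM} F.~Blanchini and S.~Miani, \emph{Set-Theoretic Methods in Control}, 2nd ed., Birkh\"auser, 2015.
\bibitem{KG} I.~Kolmanovsky and E.~G. Gilbert, ``Theory and computation of disturbance invariant sets for discrete-time linear systems,'' \emph{Math. Probl. Eng.}, vol.~4, 1998.
\bibitem{HMV} B.~Houska, M.~A. M\"uller, and M.~E. Villanueva, ``On universal Minkowski classes of polytopes: Theory and applications,'' arXiv:2610.41966, 2026.
\bibitem{BDT} A.~Bisoffi, C.~De Persis, and P.~Tesi, ``Controller design for robust invariance from noisy data,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{ZZC} B.~Zhong, M.~Zamani, and M.~Caccamo, ``Synthesizing safety controllers for uncertain linear systems: A direct data-driven approach,'' \emph{Proc. IEEE CCTA}, 2022.
\bibitem{DDP} N.~T. Dinh, E.~Dogadin, and A.~Peregudin, ``Globally certified invariant-ellipsoid control from data,'' arXiv:2609.39937, 2026.
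\bibitem{MG} M.~Mejari and A.~Gupta, ``Direct data-driven computation of polytopic robust control invariant sets and state-feedback controllers,'' \emph{Proc. IEEE CDC}, 2023; arXiv:2303.18154.
\bibitem{FLM} T.~Figiel, J.~Lindenstrauss, and V.~D. Milman, ``The dimension of almost spherical sections of convex bodies,'' \emph{Acta Math.}, vol.~139, 1977.
\bibitem{MGP} M.~Mejari, A.~Gupta, and D.~Piga, ``Data-driven computation of robust invariant sets and gain-scheduled controllers for linear parameter-varying systems,'' arXiv:2309.01814, 2023.
\bibitem{MBZ} S.~K. Mulagaleti, A.~Bemporad, and M.~Zanon, ``Data-driven synthesis of robust invariant sets and controllers,'' arXiv:2111.09860, 2021.
\bibitem{MMB} M.~Mejari, S.~K. Mulagaleti, and A.~Bemporad, ``Data-driven synthesis of configuration-constrained robust invariant sets for linear parameter-varying systems,'' arXiv:2309.06998, 2023.
\bibitem{WA} C.~Wang and D.~Angeli, ``Data-driven synthesis of robust positively invariant sets from noisy data,'' arXiv:2603.22460, 2026.
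\bibitem{BEFB} S.~Boyd, L.~El Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}, SIAM, 1994.
\bibitem{BV} V.~Balakrishnan and L.~Vandenberghe, ``Semidefinite programming duality and linear time-invariant systems,'' \emph{IEEE Trans. Autom. Control}, vol.~48, 2003.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol.~12, 1960.
\bibitem{Gl} E.~D. Gluskin, ``Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces,'' \emph{Math. USSR Sb.}, vol.~64, 1989.
\bibitem{St} A.~A. Stoorvogel, ``Nonlinear $L_1$ optimal controllers for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~40, 1995.
\bibitem{BG} D.~Bertsimas and V.~Goyal, ``On the power and limitations of affine policies in two-stage adaptive optimization,'' \emph{Math. Program.}, vol.~134, 2012.
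\bibitem{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Math.}, vol.~34, 1970.
\bibitem{Pi} G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge Univ. Press, 1989.
\bibitem{DD} N.~Dmitriev and E.~Dynkin, ``On characteristic roots of stochastic matrices,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~10, 1946.
\end{thebibliography}

\end{document}
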